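# Local Convergence of Two-Step Solvers at Regular Solutions Lying on Power Cusps

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the two-step combined solver for $F(x)+G(x)=0$ when $G$ has infinite slope at the solution. We assume that $G$ contains finitely many terms $\operatorname{sgn}(t)|t|^q$, $0<q<1$, whose arguments vanish at the solution, that its divided difference is formed by the chain rule, and that a bordered operator is invertible. Then the solver converges locally for every $q$, with R-factor at most $(\sqrt5-1)/2$, whatever the exponents and the dimension. On the same class, local convergence is guaranteed for Newton's method exactly when $q>1/2$, and for the Newton–Secant method exactly when $q>1/3$. The Newton–Kurchatov method converges for every $q$, but its worst factor tends to one as $q\to0$. The two-step solver succeeds because, on the scalar model equation, it brackets the root without any sign test. We find the exact amount of asymmetry of the cusp for which brackets are preserved.

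**Keywords:** nonlinear equation; two-step solver; divided difference; non-Lipschitz operator; local convergence; bracketing

## 1. Introduction

Let $X,Y$ be real Banach spaces and let $D\subset X$ be open. We seek a solution $x^*$ of

$$H(x)\equiv F(x)+G(x)=0, \tag{1}$$

where $F:D\to Y$ is Fréchet differentiable and $G:D\to Y$ is continuous. Write $G(x,y)$ for a divided difference of $G$, that is, a linear operator with $G(x,y)(x-y)=G(x)-G(y)$. Argyros and Shakhno [1], continuing [2], analyze the two-step solver

$$x_{k+1}=x_k-A_k^{-1}H(x_k),\quad y_{k+1}=x_{k+1}-A_k^{-1}H(x_{k+1}),\quad A_k=F'\Big(\frac{x_k+y_k}2\Big)+G(x_k,y_k). \tag{2}$$

It combines the methods of [3,4]. For $X=\mathbb R$ and $F=0$, it is Traub's Steffensen-type method with memory [5]. Its one-step competitors are Newton's method, the Newton–Secant method [6] and the Newton–Kurchatov method [7]:

$$x_{k+1}=x_k-[F'(x_k)+G(x_k,x_k)]^{-1}H(x_k), \tag{3}$$
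$$x_{k+1}=x_k-[F'(x_k)+G(x_k,x_{k-1})]^{-1}H(x_k), \tag{4}$$
$$x_{k+1}=x_k-[F'(x_k)+G(2x_k-x_{k-1},x_{k-1})]^{-1}H(x_k). \tag{5}$$

Solver (2) is motivated in [1] by a Hammerstein equation with nonlinearity $\lambda x^{1+p}+\mu x^q$, $p,q\in[0,1]$, and by its discretizations. For $0<q<1$, the term $x^q$ fails to be smooth only at zero, where its slope is infinite. The hypotheses of [1], however, make $G$ Lipschitz near $x^*$. So do the weaker $\omega$-conditions for one-step and two-step secant methods [8,9], and the semismoothness assumptions of [10]. None of these results applies when the discrete solution has a zero component.

This suggests a question: *does solver (2) converge when the solution lies at the singular point of $x^q$?*

Newton's method gives little hope, since it maps $x$ to $(1-1/q)x$ on the equation $\operatorname{sgn}(x)|x|^q=0$. We nevertheless obtain a positive answer for the odd extension of $x^q$, under the regularity conditions (C1)–(C3) of Section 3. Throughout,

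$$g=\frac{\sqrt5-1}2=0.618\ldots,\qquad g(1+g)=1 .$$

| Method | Locally convergent on the whole class | Worst R-factor as $q\to0$ |
|---|---|---|
| Newton (3) | if and only if $q>1/2$ | no convergence |
| Newton–Secant (4) | if and only if $q>1/3$ | no convergence |
| Newton–Kurchatov (5) | for all $q\in(0,1)$ | tends to $1$ |
| Two-step solver (2) | for all $q\in(0,1)$ | at most $g$ |

We also allow different coefficients on the two sides of the singular point. Solver (2) still converges if their ratio is at most $q^{-q}(1-q)^{q-1}$, and it can diverge if the ratio is large.

Let us mention the closest work. The scalar secant method has been analyzed at corners [10] and, through ratios of consecutive errors, at multiple roots [11]. We use such ratios too. Kahan [12] deduces convergence of the secant method from that of Newton's method, which cannot reach exponents $q\le1/2$. Secant cycles of period four are studied in [13]. For singular $p$-Laplace problems, Newton's method is made robust in [14] by transforming the equation before linearizing, whereas we leave the equation unchanged. Deducing stability from a homogeneous approximation is a standard idea of control theory [15]; the version needed here is proved below. We know of no earlier convergence theorem for (2), (4) or (5) on systems with infinite slope at the solution.

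Section 2 collects definitions and scalar lemmas. Section 3 proves the convergence theorems and their sharpness. Section 4 gives a uniqueness ball, Section 5 contains examples, and Section 6 concludes.

## 2. Definitions and Auxiliary Lemmas

**Definition 1.** A *cusp* of exponent $q\in(0,1)$ is a function

$$\phi(t)=at^q\quad(t\ge0),\qquad \phi(t)=-b|t|^q\quad(t<0),\qquad a,b>0.$$

Its *asymmetry* is $\kappa=\max\{a/b,b/a\}$. It is odd when $\kappa=1$.

For a cusp, put

$$\sigma(s,t)=\frac{s-t}{\phi(s)-\phi(t)},\qquad S(s,t,z)=z-\sigma(s,t)\phi(z), \tag{6}$$

with $\sigma(t,t)=1/\phi'(t)$ for $t\ne0$ and $\sigma(0,0)=0$. The function $\sigma$ is continuous and positive away from the origin, and positively homogeneous of degree $1-q$. Hence $\sigma$ is continuous on $\mathbb R^2$, and $S$ is continuous and positively homogeneous of degree one.

On the equation $\phi=0$, with $F=0$, each of the methods (2)–(5) is therefore a continuous, positively homogeneous map $T:\mathbb R^2\to\mathbb R^2$. It acts on $(x_k,y_k)$ for (2), and on $(x_k,x_{k-1})$ for the others. We call $T$ the *scalar model* of the method.

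**Definition 2.** A strictly increasing $f:\mathbb R\to\mathbb R$ with $f(0)=0$ is *balanced* if

$$(|u|+|w|)\,|f(u)|\ge|u|\,|f(w)|\qquad\text{whenever } uw<0. \tag{7}$$

It is *odd sublinear* if it is odd and $f(t)/t$ is nonincreasing on $(0,\infty)$. A pair $(x,y)$ *brackets* if $xy\le0$.

**Lemma 1.** *Every odd sublinear function is balanced. A cusp is balanced if and only if*

$$\kappa\le\kappa_q:=q^{-q}(1-q)^{q-1}.$$

**Proof.** Let $f$ be odd sublinear. If $|u|\ge|w|$, then $|f(u)|\ge|f(w)|$. Otherwise $|f(u)/u|\ge|f(w)/w|$. Both cases give (7).

For a cusp, (7) says that $\kappa\le(s+t)/(s^{1-q}t^q)$ for all $s,t>0$. By the weighted arithmetic–geometric mean inequality, the minimum of the right side is $\kappa_q$. □

**Lemma 2.** *Let $T:\mathbb R^2\to\mathbb R^2$ be continuous and positively homogeneous of degree one. If all its orbits tend to zero, then $\|T^kp\|\le C\rho^k\|p\|$ for some $C>0$ and $\rho<1$.*

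**Proof.** The open sets $\{p:\|T^np\|<1/2\}$, $n\ge1$, cover the unit circle, so those with $n\le N$ cover it for some $N$. By homogeneity, the norm along any orbit is halved within $N$ steps, and this can be repeated. The intermediate terms are controlled because $T,\dots,T^N$ are bounded on the unit circle. □

In the next two lemmas, $\phi(t)=\operatorname{sgn}(t)|t|^q$. An orbit that hits zero stays there, so we consider only orbits with nonzero terms.

**Lemma 3.** *If $q>1/3$, all orbits of the scalar model of (4) tend to zero. If $q\le1/3$, some orbit does not.*

**Proof.** For $0<t<1$, the secant point of the pair $\{z,tz\}$ is $-\ell_q(t)z$, and that of $\{z,-tz\}$ is $\tau_q(t)z$, where

$$\ell_q(t)=\frac{t^q-t}{1-t^q},\qquad \tau_q(t)=\frac{t^q-t}{1+t^q}.$$

The limits at $t=1$ are $(1-q)/q$ and $0$. On $(0,1)$, both functions are positive and strictly decreasing in $q$. Moreover,

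$$\ell_{1/3}(v^3)=v(1+v),\qquad \tau_{1/3}(v^3)=v(1-v)\le\tfrac14. \tag{8}$$

*The case $q>1/3$.* Put $\vartheta=\sup_{0<t\le1/4}\ell_q(t)/\ell_{1/3}(t)$. The quotient is continuous, is less than one, and tends to zero as $t\to0$. Thus $\vartheta<1$.

Let $(z_n)_{n\ge0}$ be an orbit. Two terms of equal sign are followed by a term of the opposite sign. Two terms of opposite signs are followed by a term that has the sign of the larger in modulus, and at most a quarter of its modulus. In particular, $z_n\to0$ if the signs eventually alternate.

Otherwise, let $n_1<n_2<\cdots$ be the indices $n\ge1$ with $z_nz_{n+1}>0$. Put

$$b_j=|z_{n_j}|,\qquad r_j=\frac{|z_{n_j-1}|}{b_j}<1,\qquad t_j=\tau_q(r_j)\le\tfrac14,\qquad l_j=\ell_q(t_j)<2.$$

Then $z_{n_j+1}=t_jz_{n_j}$ and $z_{n_j+2}=-l_jz_{n_j}$. All terms with indices from $n_j$ to $n_{j+1}$ have modulus at most $2b_j$. There are two possibilities:

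- If $l_j\le t_j$, then $b_{j+1}\le b_j/4$.
- If $l_j>t_j$, then $n_{j+1}=n_j+2$, $b_{j+1}=l_jb_j$ and $r_{j+1}=t_j/l_j$.

We claim that, in the second case,

$$l_{j+1}\le\vartheta\max\{1,1/l_j\}. \tag{9}$$

Define $v>0$ by $v(1+v)=l_j$, and put $e=\max\{g-v,0\}$ and $w=r_{j+1}^{1/3}$. Since $l_j\le\ell_{1/3}(t_j)$, we have $t_j\ge v^3$. Hence $w^3\ge v^3/l_j=v^2/(1+v)$. If $v\ge g$, this gives $w\ge g$. If $v<g$, then $l_j<1$ and $w\ge v$. In both cases $w\ge g-e$.

Bounding the parabola $w(1-w)$ by its tangent at $g$, we get

$$t_{j+1}\le w(1-w)\le g^3+(2g-1)e\le(g+e)^3.$$

By (8), $l_{j+1}\le\vartheta(g+e)(1+g+e)$. For $e=0$, this bound equals $\vartheta$. For $e>0$, we have $l_j=(g-e)(1+g-e)$, so

$$l_jl_{j+1}\le\vartheta\,(g^2-e^2)\big((1+g)^2-e^2\big)\le\vartheta .$$

This proves (9).

If the first possibility occurs at $j$ or at $j+1$, then $b_{j+2}\le\frac12\max\{b_j,b_{j+1}\}$. Otherwise, (9) gives $b_{j+2}\le\vartheta\max\{b_j,b_{j+1}\}$. Hence $b_j\to0$, and so $z_n\to0$.

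*The case $q\le1/3$.* By (8), $\ell_q\ge1$ on $[g^3,1)$, while $\ell_q(0+)=0$. So there is $t_0\le g^3=\sqrt5-2$ with $\ell_q(t_0)=1$ and $\ell_q\ge1$ on $[t_0,1)$. Consider the continuous function $\chi(t)=\tau_q(t/\ell_q(t))$ on this interval.

Since $t_0^q=(1+t_0)/2$ and $t_0^2+4t_0\le1$, we have

$$\chi(t_0)=\frac{1-t_0}{3+t_0}\ge t_0.$$

Also $\chi\le1/2$. Therefore $\chi$ has a fixed point $t$. With $l=\ell_q(t)\ge1$, the sequence $1,\,t,\,-l,\,-lt,\,l^2,\,l^2t,\dots$ is an orbit. □

**Lemma 4.** *For every $q\in(0,1)$, all orbits of the scalar model of (5) tend to zero. One of them is $x_k=(-l)^k$ with $l\ge3^{-q/(1-q)}$.*

**Proof.** We have $\sigma(1+h,1-h)\ge1$ for all $h\ge0$. For $h\le1$, this follows because $\phi(t)/t$ decreases on $(0,\infty)$. For $h>1$, it follows from $(h+1)^q+(h-1)^q\le2h^q$. By homogeneity, the signs of $x_0,x_1,\dots$ alternate.

Put $a_k=|x_k|$ and $h_k=a_k+a_{k-1}$. For $k\ge1$, the arithmetic–geometric mean inequality gives

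$$h_{k+1}=\frac{2h_ka_k^q}{(2a_k+a_{k-1})^q+a_{k-1}^q}\le2^{-q/2}h_k\Big(\frac{a_k}{a_{k-1}}\Big)^{q/2}. \tag{10}$$

Thus $h_ka_{k-1}^{-q/2}\to0$. This quantity is at least $h_k^{1-q/2}$, so $x_k\to0$.

By the equality in (10), $(-l)^k$ is an orbit when $l^{1-q}\big((1+2l)^q+1\big)=2$. This equation has a root $l\in(0,1)$, and $l^{1-q}\ge2/(3^q+1)\ge3^{-q}$. □

## 3. Convergence

We begin with one equation $f(x)=0$, for which solver (2) with $F=0$ reads

$$x_{k+1}=x_k-\sigma_kf(x_k),\qquad y_{k+1}=x_{k+1}-\sigma_kf(x_{k+1}),\qquad \sigma_k=\frac{x_k-y_k}{f(x_k)-f(y_k)}. \tag{11}$$

If the pair $(0,0)$ is reached, the sequences stay there. The following theorem is global and does not require $f$ to be continuous.

**Theorem 1.** *Let $f:\mathbb R\to\mathbb R$ be strictly increasing with $f(0)=0$, and let $x_0\ne y_0$.*

*(i) If all but finitely many pairs $(x_k,y_k)$ bracket, or only finitely many do, then $x_k,y_k\to0$.*

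*(ii) If $f$ is balanced, every bracketing pair is followed by a bracketing pair. Hence $x_k,y_k\to0$ from every start.*

*(iii) If $f$ is odd sublinear, all pairs with $k\ge1$ bracket, and*

$$|x_k|+|y_k|\le g^{k-2}\max\{|x_1|,|y_1|\},\qquad k\ge2. \tag{12}$$

**Proof.** Put $d_k=|x_k-y_k|$. Until the root is reached, $\sigma_k>0$, and (11) gives

$$x_{k+1}=y_k-\sigma_kf(y_k),\qquad d_{k+1}=\sigma_k|f(x_{k+1})|,\qquad \frac{\sigma_k}{\sigma_{k+1}}=1-\frac{f(y_{k+1})}{f(x_{k+1})}. \tag{13}$$

In particular, the step is symmetric in $x_k$ and $y_k$. If either of them is zero, the next pair is $(0,0)$.

(i) We may assume that no iterate is zero, and we consider only large $k$.

Suppose that the pairs bracket. Then $x_{k+1}$ lies between $x_k$ and $y_k$, so

$$d_{k+1}\le\sigma_k\big(|f(x_k)|+|f(y_k)|\big)=d_k.$$

The iterates and their $f$-values are thus bounded. By (13), $\sigma_k$ decreases. If $\sigma_k\to0$, then $d_k\to0$, and we are done. Otherwise, (13) gives $f(y_k)/f(x_k)\to0$. Then $f(y_k)\to0$, so $y_k\to0$ and $x_{k+1}=y_k-\sigma_kf(y_k)\to0$.

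Suppose now that the pairs do not bracket. Then $y_k$ lies strictly between $0$ and $x_k$. We claim that $|f(x_{k+1})|<|f(y_k)|$. If $x_{k+1}y_k>0$, this holds because $x_{k+1}$ lies between $0$ and $y_k$. If $x_{k+1}y_k<0$, then

$$\sigma_k|f(x_{k+1})|=d_{k+1}<|x_{k+1}|<|x_{k+1}-y_k|=\sigma_k|f(y_k)|.$$

Hence $|f(x_k)|$ and $|f(y_k)|$ decrease to a common limit $\gamma$. The positive terms of $(x_k)$ decrease and the negative ones increase, so the sequence is bounded. If $\gamma>0$, then (13) forces $\sigma_k\to\infty$, which contradicts $\sigma_k|f(x_{k+1})|<|x_{k+1}|$. So $\gamma=0$, and the iterates tend to zero.

(ii) Suppose that some $w\in\{x_k,y_k\}$ satisfies $wx_{k+1}<0$. Then $\sigma_k|f(w)|=|w|+|x_{k+1}|$. Inequality (7) with $u=x_{k+1}$ becomes

$$\sigma_k|f(x_{k+1})|\ge|x_{k+1}|, \tag{14}$$

which means that the next pair brackets. If $(x_k,y_k)$ brackets, then either such a $w$ exists or $x_{k+1}=0$. Convergence follows from (i).

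(iii) Suppose that the first pair does not bracket. By symmetry, take $0<y_0<x_0$. Sublinearity gives $\sigma_0\ge x_0/f(x_0)$, so $x_1\le0$. By Lemma 1 and (14), all pairs with $k\ge1$ bracket.

For these pairs define

$$V_k=\sigma_k\max\{|f(x_k)|,|f(y_k)|\},$$

with $V_k=0$ at $(0,0)$. We prove that

$$d_{k+1}\le V_k\le\max\{|x_k|,|y_k|\},\qquad V_{k+1}\le gV_k, \tag{15}$$

which implies (12).

By symmetry, let $\{x_k,y_k\}=\{s,-t\}$ with $s\ge t\ge0$ and $s>0$. Put $u=f(t)/f(s)\le1$. Then $V_k=\sigma_kf(s)$, and

$$\xi:=x_{k+1}=s-V_k=uV_k-t\ge0,$$

where the inequality follows from sublinearity. Hence $V_k\le s$ and $d_{k+1}=\sigma_kf(\xi)\le V_k$.

If $\xi=0$, nothing remains to prove. Otherwise put $\zeta=-y_{k+1}\ge0$, so that $\xi+\zeta=\sigma_kf(\xi)\le s$. By (13),

$$V_{k+1}=\frac{\sigma_kf(\xi)\max\{f(\xi),f(\zeta)\}}{f(\xi)+f(\zeta)}.$$

If $\zeta\ge\xi$, then $V_{k+1}\le\sigma_kf(s)/2=V_k/2$, because $f(\xi)$ and $f(\zeta)$ are at most $f(s)$.

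Let $\zeta<\xi$. Then $f(\zeta)/f(\xi)\ge\zeta/\xi$, and so

$$V_{k+1}=\frac{\xi+\zeta}{1+f(\zeta)/f(\xi)}\le\xi\le uV_k.$$

If $\xi\le t$, then $2\xi\le\xi+t=uV_k$, and again $V_{k+1}\le V_k/2$. If $\xi>t$, then $\zeta=t+\sigma_k(f(\xi)-f(t))\ge t$. Therefore

$$V_{k+1}\le\frac{\sigma_kf(\xi)^2}{f(\xi)+f(t)}\le\frac{\sigma_kf(s)^2}{f(s)+f(t)}=\frac{V_k}{1+u}.$$

Since $\min\{u,1/(1+u)\}\le g$, this proves (15). □

**Remark 1.** The limiting case $f=\operatorname{sgn}$ explains the mechanism. For a pair of opposite signs, (11) makes $x_{k+1}$ the midpoint, and $y_{k+1}$ the old endpoint on the other side of the root. The solver is then exactly bisection. Part (iii) also gives global convergence for $\arctan x$ and $\tanh x$.

We now turn to Equation (1). Product spaces and $\mathbb R^m$ carry the maximum norm. We impose three conditions.

**(C1)** The operator $G$ has the form

$$G(x)=G_0(x)+K\Phi(c(x)),\qquad \Phi(u)=(\phi_1(u_1),\dots,\phi_m(u_m)).$$

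Here $K:\mathbb R^m\to Y$ is linear, $c:D\to\mathbb R^m$, and $\phi_i$ is a cusp of exponent $q_i$. Moreover, $H(x^*)=0$ and $c(x^*)=0$.

**(C2)** The derivative $F'$ is continuous at $x^*$. The maps $G_0$ and $c$ have bounded divided differences $G_0(x,y)$ and $c(x,y)$ that are continuous at $(x^*,x^*)$.

**(C3)** With $J=F'(x^*)+G_0(x^*,x^*)$ and $L=c(x^*,x^*)$, the bordered operator

$$\mathcal B=\begin{pmatrix}J&K\\L&0\end{pmatrix}:X\times\mathbb R^m\to Y\times\mathbb R^m$$

has a bounded inverse.

Condition (C3) replaces the invertibility of $H'(x^*)$, which does not exist here. No smallness is required of $K$.

We use the divided difference given by the chain rule:

$$G(x,y)=G_0(x,y)+K\Sigma^{-1}c(x,y),\qquad \Sigma=\operatorname{diag}\big(\sigma_i(c_i(x),c_i(y))\big), \tag{16}$$

where $\sigma_i$ is defined from $\phi_i$ by (6). For $A=F'(w)+G(x,y)$, the equation $Ah=v$ is equivalent to

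$$\widetilde{\mathcal B}\begin{pmatrix}h\\\nu\end{pmatrix}=\begin{pmatrix}v\\0\end{pmatrix},\qquad \widetilde{\mathcal B}=\begin{pmatrix}F'(w)+G_0(x,y)&K\\c(x,y)&-\Sigma\end{pmatrix}. \tag{17}$$

In the exceptional case $c_i(x)=c_i(y)=0$, the $i$th slope is infinite, and we take (17) as the definition of $h=A^{-1}v$.

Let $Eu$ denote the first component of $\mathcal B^{-1}(0,u)$, so that $LEu=u$. On vectors in $\mathbb R^m$, the function $S$ acts componentwise, using $\phi_i$ in the $i$th component.

**Lemma 5.** *Let (C1)–(C3) hold with $x^*=0$. For small $\varepsilon$ and $\|w\|,\|x\|,\|y\|,\|z\|\le\varepsilon$, the operator $\widetilde{\mathcal B}$ is invertible. For $\eta\in Y$, uniformly in these points as $\varepsilon\to0$,*

$$z-A^{-1}(H(z)+\eta)=E\,S(Lx,Ly,Lz)+o(\varepsilon)+O(\|\eta\|). \tag{18}$$

**Proof.** Since $\sigma_i$ is continuous and vanishes at the origin, $\widetilde{\mathcal B}=\mathcal B+o(1)$. Hence $\widetilde{\mathcal B}^{-1}=\mathcal B^{-1}+o(1)$.

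Put $H_0=F+G_0$, and let $(h,\nu)$ solve (17) with $v=H(z)+\eta$. Then

$$\widetilde{\mathcal B}\begin{pmatrix}z-h\\\Phi(c(z))-\nu\end{pmatrix}=\begin{pmatrix}[F'(w)+G_0(x,y)]z-H_0(z)-\eta\\ c(x,y)z-\Sigma\Phi(c(z))\end{pmatrix}.$$

The large term $K\Phi(c(z))$ has cancelled. By (C2), $H_0(z)=Jz+o(\varepsilon)$ and $c(z)=Lz+o(\varepsilon)$. So the first entry on the right is $-\eta+o(\varepsilon)$, and the second is $S(c(x),c(y),c(z))+o(\varepsilon)$.

The map $S$ is homogeneous of degree one and uniformly continuous on bounded sets. Rescaling by $\varepsilon$ shows that the second entry equals $S(Lx,Ly,Lz)+o(\varepsilon)$, which is $O(\varepsilon)$. Applying $\widetilde{\mathcal B}^{-1}$ gives (18). □

**Theorem 2.** *Let (C1)–(C3) hold, let $G(x,y)$ be given by (16), and let each $\phi_i$ have asymmetry at most $\kappa_{q_i}$. There is $\rho<1$, depending only on the cusps, with the following property.*

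*For each $\theta\in(\rho,1)$ there are $r,C>0$ such that solver (2) is well defined whenever $\|x_0-x^*\|,\|y_0-x^*\|\le r$, and*

$$\max\{\|x_k-x^*\|,\|y_k-x^*\|\}\le C\theta^k\max\{\|x_0-x^*\|,\|y_0-x^*\|\}. \tag{19}$$

*If all the cusps are odd, one can take $\rho=g$. If the residuals $H(x_k)$ in (2) are computed with errors of norm at most $\delta\le r$, then (19) holds with $C\delta$ added on the right.*

**Proof.** Take $x^*=0$ and write $p_k=(x_k,y_k)$.

By Lemma 1 and Theorem 1(ii), all orbits of the scalar model of each $\phi_i$ tend to zero. A pair with equal entries causes no difficulty, because the next pair has distinct entries or is $(0,0)$. Let $T$ be the componentwise model on $\mathbb R^m\times\mathbb R^m$. Lemma 2 gives $\|T^kp\|\le C_1\rho^k\|p\|$ with $\rho<1$. For odd cusps, (12) gives this with $\rho=g$, since the first two steps increase the norm by at most a constant factor.

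Define $\mathcal T:X^2\to X^2$ by replacing each substep of the method by the leading term in (18):

$$\mathcal T(x,y)=\big(x',\,ES(Lx,Ly,Lx')\big),\qquad x'=ES(Lx,Ly,Lx).$$

Since $LE$ is the identity, $\mathcal T^k=ET^kL$, where $E$ and $L$ act on both entries of a pair. Thus $\|\mathcal T^kp\|\le C_0\rho^k\|p\|$ for all $k\ge0$. Fix $N$ with $2C_0\rho^N\le\theta^N$.

The substeps of $\mathcal T$ are homogeneous of degree one and uniformly continuous on bounded sets. We may therefore apply Lemma 5 to $2N$ successive substeps, rescaling by $\varepsilon$ each time. This yields $\alpha\in(0,1)$ with the following property. If $\|p_j\|\le\varepsilon\le\alpha$ and $\delta\le\alpha\varepsilon$, the next $N$ steps are defined and

$$\|p_{j+i}-\mathcal T^ip_j\|\le\tfrac12\theta^N\varepsilon,\qquad 0\le i\le N.$$

In particular, $\|p_{j+N}\|\le\theta^N\varepsilon$ and $\|p_{j+i}\|\le(C_0+1)\varepsilon$.

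Take $r=\alpha^2$ and $\varepsilon_n=\max\{\theta^{nN}\|p_0\|,\delta/\alpha\}$. By induction, $\|p_{nN}\|\le\varepsilon_n$. Hence

$$\|p_k\|\le(C_0+1)\big(\theta^{k-N}\|p_0\|+\delta/\alpha\big)$$

for every $k$. □

The next theorem compares the four methods and shows the limits of Theorem 2.

**Theorem 3.** *Let (C1)–(C3) hold with odd cusps, and use (16). The conclusion of Theorem 2, with some $\rho<1$ and with $y_k=x_{k-1}$, holds for (3) if all $q_i>1/2$, for (4) if all $q_i>1/3$, and for (5) without restriction.*

*For the scalar equation with $F=0$ and $G=\phi$, the following statements hold.*

*(i) Let $\phi$ be odd. Method (3) for $q\le1/2$, and method (4) for $q\le1/3$, fail to converge from some starting points in every neighborhood of the root.*

*(ii) Let $\phi$ be odd. Method (5) has orbits with R-factor at least $3^{-q/(1-q)}$, and solver (2) has orbits that converge only linearly.*

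*(iii) Solver (2) maps all bracketing pairs to bracketing pairs if and only if $\kappa\le\kappa_q$.*

*(iv) For each $q$ and all sufficiently large $\kappa$, solver (2) diverges from some starting pairs in every neighborhood of the root.*

**Proof.** The scalar model of (3) multiplies $x_k$ by $1-1/q$. The other two models are covered by Lemmas 3 and 4. The proof of Theorem 2 then applies with the corresponding map $\mathcal T$, whose second entry is now the old first entry. The only change is that $\mathcal T^k=ET^kL$ holds for $k\ge2$.

In the scalar statements, every orbit can be rescaled to start arbitrarily near zero. Thus (i) follows from the factor $1-1/q$ and Lemma 3.

(ii) The first assertion is Lemma 4. For the second, normalize $a=b=1$. Solver (2) sends $\{1,-t\}$, $0<t<1$, to $\{\xi,-\zeta\}$, where

$$\xi=\tau_q(t)>0,\qquad \zeta=\frac{1+t}{1+t^q}\,\xi^q-\xi\ge0.$$

The ratio $R(t)=\min\{\xi,\zeta\}/\max\{\xi,\zeta\}$ is continuous. As $t\to0$, we have $\xi\sim t^q$ and $\zeta\sim t^{q^2}$, so $R(t)\sim t^{q-q^2}>t$. As $t\to1$, we have $\xi\to0$ and $\zeta\sim\xi^q$, so $R(t)\to0$. Hence $R$ has a fixed point in $(0,1)$. The corresponding unordered pair is multiplied by a nonzero constant at each step.

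(iii) Sufficiency is Lemma 1 with Theorem 1(ii). Conversely, suppose that $u,w$ violate (7). Since $\phi(t)/t\to0$ as $|t|\to\infty$, the line through $(w,\phi(w))$ and $(u,0)$ meets the graph of $\phi$ at an abscissa $w'$ beyond $u$. The pair $(w,w')$ brackets and gives $x_1=u$. Inequality (14) fails, so $x_1y_1>0$.

(iv) Take $a=\kappa$, $b=1$ and $(x_0,y_0)=(-1,-t)$ with $t\in[1/2,1]$. Then $\sigma_0$ does not depend on $\kappa$, and $x_1=\sigma_0-1$ lies in a fixed compact subset of $(0,\infty)$. Hence $y_1=x_1-\kappa\sigma_0x_1^q$ is negative and of exact order $\kappa$ as $\kappa\to\infty$.

By (13), $0<\sigma_1\le\sigma_0$. Uniformly in $t$, therefore,

$$x_2=y_1+\sigma_1|y_1|^q=y_1+O(\kappa^q),\qquad y_2=x_2+\sigma_1|x_2|^q=y_1+O(\kappa^q).$$

For large $\kappa$, it follows that $(x_2,y_2)=\Lambda(-1,-t')$ with $\Lambda\ge2$ and $t'\in[1/2,1]$. By homogeneity, $|x_{2k}|\ge2^k$. □

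## 4. The Uniqueness Ball for the Solution

Condition (C3) also isolates the solution and gives a residual test for stopping. Put $\beta=\|\mathcal B^{-1}\|$ and $H_0=F+G_0$.

**Theorem 4.** *Let (C1)–(C3) hold. Choose $r>0$ so that, for $\|x-x^*\|<r$, we have $x\in D$ and*

$$\|H_0(x)-J(x-x^*)\|\le\frac{\|x-x^*\|}{2\beta},\qquad \|c(x)-L(x-x^*)\|\le\frac{\|x-x^*\|}{4\beta},\qquad \|c(x)\|\le\frac{\|\Phi(c(x))\|}{4\beta}.$$

*Such an $r$ exists. In this ball, $x^*$ is the only solution of (1), and*

$$\max\{\|x-x^*\|,\|\Phi(c(x))\|\}\le2\beta\|H(x)\|. \tag{20}$$

**Proof.** The first two inequalities hold near $x^*$ by (C2), and the third holds because every $q_i<1$. Let $M$ be the left side of (20). The two entries of $\mathcal B(x-x^*,\Phi(c(x)))$ are

$$H(x)-\big[H_0(x)-J(x-x^*)\big]\qquad\text{and}\qquad c(x)-\big[c(x)-L(x-x^*)\big].$$

Each has norm at most $\|H(x)\|+M/(2\beta)$. Hence $M\le\beta\|H(x)\|+M/2$. □

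**Remark 2.** Suppose that a small perturbation $H(x)=\eta$ moves the solution off the cusps. By (20), any solution in the ball lies within $2\beta\|\eta\|$ of $x^*$. Under the hypotheses of Theorem 2, solver (2) applied to the perturbed equation comes within $O(\|\eta\|)$ of it in $O(\log(1/\|\eta\|))$ steps, from a ball independent of $\eta$. We do not claim convergence beyond that accuracy.

## 5. Numerical Examples

In this section $\phi(t)=\operatorname{sgn}(t)|t|^q$, applied componentwise.

**Example 1.** Let $F=0$ and $G(x)=\sqrt[3]x$. This is the threshold case for method (4), which has the cycle

$$1,\quad\sqrt5-2,\quad-1,\quad2-\sqrt5 .$$

From the same pair $(1,\sqrt5-2)$, solver (2) gives $(x_1,y_1)=(-1,1)$ and then $x_2=0$. Table 1 shows a less special start.

**Table 1.** Iterates for $\sqrt[3]x=0$ with $x_0=8$ and $y_0=x_{-1}=1$, to three digits.

| Method | $x_1$ | $x_2$ | $x_3$ | $x_4$ | $x_5$ |
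|---|---|---|---|---|---|
| (3) | −16 | 32 | −64 | 128 | −256 |
| (4) | −6 | 0.665 | −1.50 | −0.271 | 1.33 |
| (5) | −11.1 | 5.56 | −6.15 | 3.63 | −3.51 |
| (2) | −6 | 0.240 | −0.473 | −0.0174 | 0.0335 |

**Example 2.** Consider the discrete Hammerstein equation

$$x-v-\lambda Q(|x|^px)-\mu Q\phi(x)=0,\qquad x\in\mathbb R^n,$$

with $Q$ symmetric positive definite, $p\ge0$, $\lambda\le0$ and $\mu<0$. Take $G(x)=-\mu Q\phi(x)$, with the usual coordinatewise divided difference, which is of the form (16).

Let $x^*$ be a solution with some zero components, and let $c(x)=Lx$ select those components. The remaining terms of $G$ form $G_0$. Then $K=-\mu QL^T$ and $J=I+Q\Lambda$, where $\Lambda$ is diagonal and nonnegative. If $\mathcal B(h,\nu)=0$, then

$$(Q^{-1}+\Lambda)h=\mu L^T\nu,\qquad Lh=0.$$

Taking the inner product with $h$ gives $h=0$, and then $\nu=0$. Thus (C3) holds automatically. Solver (2) converges locally with R-factor at most $g$, for every $q\in(0,1)$ and any number of zero components.

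**Example 3.** The equation $B^T\phi(Bx-b)=v$ describes $\ell_{1+q}$ regression and the $(1+q)$-Laplacian on a graph. Take $F=0$. Assume that $B$ has full column rank, and that the rows with zero residual at $x^*$ are linearly independent.

Let $L$ consist of these rows. Then $K=L^T$, and $J$ is positive definite on $\ker L$. So (C3) holds, and Theorem 2 applies with $\rho=g$.

## 6. Conclusions

At a solution lying on finitely many odd power cusps and satisfying (C1)–(C3), the two-step solver loses its superlinear order but still converges locally. Its R-factor is at most $(\sqrt5-1)/2$, independently of the exponents and the dimension. None of the three one-step methods has this uniformity: Newton's method needs $q>1/2$, the Newton–Secant method needs $q>1/3$, and the Newton–Kurchatov method becomes arbitrarily slow as $q\to0$.

Two questions remain open. The bound $\kappa_q$ is exact for the preservation of brackets, but we have not found the largest asymmetry that permits convergence. Also, (C1)–(C3) do not cover linearly dependent cusps or a continuum of them, such as an undiscretized Hammerstein equation whose solution vanishes on an interval.
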